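# Restarted Mann Methods and the Banach Spaces That Allow Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Cheng (2014) used shrinking projections to obtain strong convergence for quasinonexpansive mappings in Hilbert spaces. We determine the Banach spaces in which strong convergence can be obtained by averaging. One restarted Mann iteration, which uses no projections or duality mappings, converges in norm to a fixed point of every quasinonexpansive $T$ with $I-T$ demiclosed at zero exactly when the space is reflexive, strictly convex, and Kadec–Klee. It does so for every continuous quasinonexpansive $T$ exactly when the space is reflexive and the closed convex subsets of its unit sphere are compact. In the remaining spaces, no method that stays in the affine hull of its data works for the whole class, even weakly. The same iteration converges in norm for every nonexpansive mapping with a fixed point in any space with the fixed-point property and hence, by a recent preprint, in every reflexive space. The weights must be adaptive: in a uniformly convex renorming of $\ell^2$, every Mann process with prescribed weights fails for some nonexpansive mapping with a fixed point.

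## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $T:C\to C$ have fixed-point set $\operatorname{Fix}(T)$. The problem considered here is to construct, from values of $T$, a sequence such that

$$\|x_n-x^*\|\to0\quad\text{for some }x^*\in\operatorname{Fix}(T).\tag{1}$$

We call $T$ *nonexpansive* if it is 1-Lipschitz. We call it *quasinonexpansive* if it has a fixed point and $\|Tx-z\|\le\|x-z\|$ whenever $x\in C$ and $z\in\operatorname{Fix}(T)$.

Krasnoselskii's iteration $x_{n+1}=(x_n+Tx_n)/2$ does not always solve (1), even for nonexpansive mappings in Hilbert spaces [1], and neither do its Cesàro means [2]. A standard remedy is to project onto intersections of half-spaces [3, 4]. Wu and Cheng [5] applied it to the split common fixed-point problem, whose solution set is

$$\Gamma=\{x\in\operatorname{Fix}(U):Ax\in\operatorname{Fix}(V)\}.$$

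Here $A:H_1\to H_2$ is a bounded linear operator between Hilbert spaces, and $U$ and $V$ are quasinonexpansive. Building on Moudafi's algorithm [6], they took $C_1=H_1$ and

$$\begin{aligned}
w_n&=x_n-\gamma A^*(I-V)Ax_n,\\
y_n&=\alpha_nw_n+(1-\alpha_n)Uw_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}&=P_{C_{n+1}}x_1.
\end{aligned}\tag{2}$$

They proved that $x_n\to P_\Gamma x_1$ if $\Gamma\neq\emptyset$, the parameters are suitably restricted, and $I-U$ and $I-V$ are demiclosed at zero. Their proof first shows that every solution $z$ satisfies

$$\|y_n-z\|\le\|x_n-z\|\quad\text{for all }n.\tag{3}$$

It then turns (3) into strong convergence, using the fact that each of these inequalities defines a half-space. In a Banach space the corresponding set need not be convex.

The main results in Banach spaces rely on smoothness. For nonexpansive mappings with a fixed point, Krasnoselskii's iteration converges weakly in uniformly convex spaces with a Fréchet differentiable norm [7]. Halpern's iteration converges strongly in reflexive spaces that have a uniformly Gâteaux differentiable norm and the fixed-point property [8, 9]. Matsushita and Takahashi [10] obtained strong convergence in smooth, uniformly convex spaces. Their projections involve the convex hull of all approximate fixed points, which finitely many values of $T$ do not determine. The shrinking method of Kimura and Takahashi [11] treats mappings defined through a Bregman distance instead of the norm. To our knowledge, no iteration using finitely many values of $T$ per step was known to solve (1) even for nonexpansive mappings in all uniformly convex spaces.

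We therefore ask what strong convergence requires of the space. Following Mann [12], call $\{x_n\}$ a *Mann sequence* if

$$x_{n+1}\in\operatorname{conv}\{x_1,Tx_1,\dots,Tx_n\}\quad\text{for all }n.\tag{4}$$

Call it an *affine sequence* if (4) holds with the affine hull. Affine sequences include inertial methods and, in Hilbert spaces, the shrinking projection method with $C_1=X$. We construct one adaptive rule for generating Mann sequences and prove the following.

1. The rule solves (1) for all quasinonexpansive $T$ with $I-T$ demiclosed at zero if and only if $X$ is reflexive, strictly convex, and Kadec–Klee. In every other space, all affine sequences fail for some such $T$ and some starting point (Theorem 12).
2. The same dichotomy holds for continuous quasinonexpansive mappings. The condition is then that $X$ is reflexive and every closed convex subset of its unit sphere is compact (Theorem 13).
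3. In any Banach space, the rule solves (1) for a given continuous quasinonexpansive $T$ as soon as, from every starting point, some Mann sequence has a fixed point as a weak cluster point (Theorem 8). In particular, it solves (1) for nonexpansive mappings with a fixed point in every space with the fixed-point property. This covers reflexive spaces with normal structure [13] and, by the preprint [14], all reflexive spaces.
4. No Mann process with prescribed weights solves (1) for all nonexpansive mappings with a fixed point in a certain uniformly convex renorming of $\ell^2$ (Theorem 14).
5. No deterministic algorithm of any form solves (1) for all nonexpansive mappings with a fixed point on a certain convex subset of $c_0$. The same holds for continuous quasinonexpansive mappings on $\ell^2\oplus_\infty\ell^2$ (Theorem 15).

The spaces in the first statement were studied by Fan and Glicksberg [15]. They also occur in the theorem of Kohlberg and Neyman [16] on the convergence of $T^nx/n$. The hypothesis behind the third statement is Bruck's conditional fixed-point property [17]. Adaptive Halpern weights in Hilbert spaces appear in [18]. Our hierarchy of restarts is modeled on the finite-injury arguments of computability theory.

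## 2. Preliminaries

All spaces are real, and $C$ always denotes a nonempty closed convex subset of a Banach space $X$. We write $B(z,r)$ for a closed ball, $\to$ for strong convergence, and $\rightharpoonup$ for weak convergence. The following terminology is used.

1. $X$ is *Kadec–Klee* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.
2. $X$ is an *E-space* if it is reflexive, strictly convex, and Kadec–Klee. Every reflexive, locally uniformly convex space is an E-space.
3. $X$ has *compact faces* if every closed convex subset of its unit sphere is compact.
4. $X$ has the *fixed-point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.
5. $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. It is *closed at zero* if this is required only when $x_n\to x$.

**Lemma 1** (see [15]). *Let $K$ be a nonempty closed convex subset of an E-space $X$, let $z\in X$, and put $d=\operatorname{dist}(z,K)$. Then the diameter of $K\cap B(z,d+\varepsilon)$ tends to zero as $\varepsilon\downarrow0$.*

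*Proof.* Suppose that $v_n\in K$ and $\|v_n-z\|\to d$. Every subsequence has a weakly convergent subsequence, whose limit is a point of $K$ nearest to $z$. By strict convexity there is only one such point $w$. Hence $v_n\rightharpoonup w$, and the Kadec–Klee property gives $v_n\to w$. Since this holds for every such sequence, the assertion follows. □

Besides Schauder's fixed-point theorem, we need the following classical results.

**Lemma 2.**

1. (James [19].) *On a nonreflexive Banach space, some continuous linear functional does not attain its norm.*
2. (Klee [20].) *A noncompact closed convex subset of a Banach space admits a continuous self-mapping without fixed points.*
3. (Dugundji [21].) *A nonempty closed convex subset of a Banach space is a continuous retract of the space. In infinite dimensions, the unit sphere is a continuous retract of the unit ball.*
4. (Vitali–Hahn–Saks; see [22].) *If $f_n\in L^1[0,1]$ and $\int_Ef_n$ converges for every measurable $E$, then $\sup_n|\int_Ef_n|\to0$ as the measure of $E$ tends to zero.*

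## 3. Restarted Mann Methods

The method runs Krasnoselskii's iteration and marks some of the iterates. The mark at level $j$ is a guess that all later points will stay within $1/j$ of the marked iterate. When a guess proves wrong, the method restarts from an average of points produced since the mark one level below.

Fix a sequence of probability vectors $\beta_l=(\beta_{l0},\dots,\beta_{ll})$, $l\ge1$, in which every finite rational probability vector occurs, up to trailing zeros.

**Algorithm 3.** At step $n$ the method holds a point $x_n\in C$, marks $1=s_0<s_1<\dots<s_p\le n$, and counters $m_1,\dots,m_p$. Initially $x_1\in C$ is arbitrary and $p=0$. At step $n$ it receives a point $y_n\in C$, usually $y_n=Tx_n$, and proceeds as follows.

(a) If $\|y_n-x_{s_j}\|\le1/j$ for all $1\le j\le p$, put

$$x_{n+1}=\tfrac12(x_n+y_n).$$

If moreover $n+1=s_p+2^p$, *open* a new level: set $s_{p+1}=n+1$ and $m_{p+1}=0$, and increase $p$ by one.

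(b) Otherwise, let $j\geq1$ be least with $\|y_n-x_{s_j}\|>1/j$. We say that *level $j$ fails*. Increase $m_j$ by one and put

$$x_{n+1}=\begin{cases}\displaystyle\sum_{k=0}^l\beta_{lk}\,y_{s_{j-1}+k}&\text{if }m_j=2^l\text{ with }l\ge1,\\[2mm]\tfrac12(x_{s_j}+y_n)&\text{otherwise.}\end{cases}\tag{5}$$

Then discard all levels above $j$, and set $s_j=n+1$ and $p=j$.

The failures counted by $m_j$ occur at distinct steps in $(s_{j-1},n]$, so the points used in (5) are available. At every step we have $2^p\le s_p\le n<s_p+2^p$. Thus step $n$ needs at most $\log_2n$ distance tests. If $y_n=Tx_n$, the method produces a Mann sequence with one evaluation of $T$ per step.

The next two lemmas hold in every Banach space, however the points $y_n$ are chosen.

**Lemma 4.** *Suppose that $s$ is a mark at step $n$. Let $D$ be a convex set containing $x_s$ such that $x_k\in D$ implies $y_k\in D$ for $s\le k\le n$. Then $x_k,y_k\in D$ for $s\le k\le n$.*

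*Proof.* Let $s=s_j$. Since this mark is still present, no level at most $j$ failed at any step $k\in[s,n-1]$. Each such step therefore forms $x_{k+1}$ as a convex combination of points $x_i,y_i$ with $s\le i\le k$. The assertion follows by induction. □

**Lemma 5.** *If every level fails only finitely often, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point of $C$. Otherwise there are $j,s\ge1$ such that the set*

$$K=\overline{\operatorname{conv}}\{y_k:k\ge s\}$$

*has the following properties:*

(i) *the iterates $x_r$ with $r>s$ that belong to $K$ are dense in $K$;*

(ii) *if a convex set $D$ contains a nonempty relatively open subset of $K$, and $x_k\in D$ implies $y_k\in D$ for all $k\ge s$, then $\operatorname{diam}D>1/j$.*

*Proof.* Suppose that every level fails finitely often, and fix $j$. From some step on, no level at most $j$ fails. While $p<j$, all these steps are of type (a), and a new level opens within $2^p$ steps. Hence level $j$ eventually has a permanent mark $s$, and $\|y_n-x_s\|\le1/j$ for all $n\ge s$. Lemma 4 gives $x_n,y_n\in B(x_s,1/j)$ for all $n\ge s$. Since $j$ is arbitrary, the two sequences are Cauchy and have the same limit.

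Otherwise, let $j$ be the least level that fails infinitely often, and let $s$ be the final value of $s_{j-1}$. After this value is set, level $j$ is opened once and never discarded, so its counter runs through all positive integers. By (5), every rational convex combination of the points $y_k$, $k\ge s$, equals $x_r$ for some mark $r>s$ of level $j$. This proves (i).

A set $D$ as in (ii) contains one of these points $x_r$. Since level $j$ fails again, there is a step $n$ at which $s_j=r$ and $\|y_n-x_r\|>1/j$. Lemma 4 shows that $y_n\in D$, which proves (ii). □

Our first theorem shows that in an E-space, inequality (3) for a single unknown point $z$ is enough for strong convergence.

**Theorem 6.** *Let $X$ be an E-space, and let $\{x_n\}$ be generated by Algorithm 3. If (3) holds for some $z\in X$, then every level fails only finitely often, and $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point of $C$.*

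*Proof.* Suppose that some level fails infinitely often, and take $j$, $s$, and $K$ from Lemma 5. By Lemma 1 there is $\varepsilon>0$ such that

$$D=K\cap B\bigl(z,\operatorname{dist}(z,K)+\varepsilon\bigr)$$

has diameter at most $1/j$. This set is convex and contains a nonempty relatively open subset of $K$. If $k\ge s$ and $x_k\in D$, then $y_k\in K$ by the definition of $K$, and so $y_k\in D$ by (3). This contradicts (ii). The first part of Lemma 5 now applies. □

**Corollary 7.** *Let $X$ be an E-space. Let $T_i:C\to C$ be finitely or countably many quasinonexpansive mappings with a common fixed point, and suppose that each $I-T_i$ is closed at zero. If $y_n=T_{i(n)}x_n$ and each index occurs infinitely often, then Algorithm 3 converges strongly to a common fixed point.*

*Proof.* Theorem 6 gives $x_n\to x^*$ and $x_n-y_n\to0$. Passing to the steps with $i(n)=i$ shows that $T_ix^*=x^*$. □

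For continuous mappings, the method succeeds whenever averaging can succeed at all.

**Theorem 8.** *Let $X$ be any Banach space, and let $T:C\to C$ be continuous and quasinonexpansive. The following are equivalent:*

1. *every nonempty bounded closed convex set $K\subset C$ with $T(K)\subset K$ contains a fixed point of $T$;*
2. *for every $x_1\in C$, Algorithm 3 with $y_n=Tx_n$ converges strongly to a fixed point of $T$;*
3. *for every $x_1\in C$, some Mann sequence starting at $x_1$ has a weak cluster point in $\operatorname{Fix}(T)$.*

*When they hold, every level fails only finitely often.*

*Proof.* Clearly (2) implies (3). A Mann sequence that starts in a closed convex invariant set stays there, and such a set is weakly closed. Hence (3) implies (1).

Assume (1), and let $z\in\operatorname{Fix}(T)$. Lemma 4, applied to the mark $s_0$, shows that all $x_n$ and $y_n$ lie in $B(z,\|x_1-z\|)$. Suppose that some level fails infinitely often, and take $j$, $s$, and $K$ from Lemma 5. Then $K$ is a bounded closed convex subset of $C$. We have $Tx_r=y_r\in K$ for all $r>s$, so (i) and continuity give $T(K)\subset K$.

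Thus $K$ contains a fixed point $w$. The convex set $D=C\cap B(w,1/(2j))$ is invariant under $T$, contains a relative neighborhood of $w$ in $K$, and has diameter at most $1/j$. This contradicts (ii). Therefore every level fails finitely often. By Lemma 5, $x_n$ and $Tx_n$ have a common limit, which is a fixed point by continuity. □

**Corollary 9.** *Let $T:C\to C$ have a fixed point. Algorithm 3 with $y_n=Tx_n$ converges strongly to a fixed point from every $x_1\in C$ in each of the following cases:*

1. *$T$ is continuous and quasinonexpansive, and $X$ is reflexive with compact faces;*
2. *$T$ is nonexpansive, and $X$ has the fixed-point property.*

*Proof.* We verify condition (1) of Theorem 8, which is immediate in the second case. In the first case, let $K$ be as in that condition and let $z\in\operatorname{Fix}(T)$. We may assume that $z\notin K$. The set $D$ of points of $K$ nearest to $z$ is nonempty by reflexivity. It is a closed convex subset of a sphere, so it is compact. Quasinonexpansiveness gives $T(D)\subset D$, and Schauder's theorem provides a fixed point in $D$. □

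The preprint [14] states that every reflexive Banach space has the fixed-point property. With that result, the second case covers all reflexive spaces. Nothing else in this paper depends on [14].

The exhaustive restarts in the first line of (5) are needed only beyond uniform convexity. Moreover, the restarts eventually stop when the plain iteration converges reasonably fast.

**Proposition 10.**

1. *Let $X$ be uniformly convex with modulus of convexity $\omega$. Assume (3), and put $R=\max\{1,\|x_1-z\|\}$. If the midpoint formula in (5) is used at every failure, then level $j$ fails at most*
$$1+\frac{\log(2Rj)}{\omega(1/(Rj))}$$
*times each time it is opened, and the conclusion of Theorem 6 holds. This variant stores $O(\log n)$ vectors at step $n$.*
2. *Let $y_n=Tx_n$, where $T$ is quasinonexpansive, and suppose that $X$ is an E-space or that $T$ is continuous and satisfies the conditions of Theorem 8. Put $\Phi=(I+T)/2$. If $\operatorname{dist}(\Phi^kx,\operatorname{Fix}(T))=o(1/\log k)$ uniformly for $x$ in bounded subsets of $C$, then Algorithm 3 satisfies $x_{n+1}=\Phi x_n$ for all large $n$.*

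*Proof.* (1) Lemma 4 and the first part of Lemma 5 hold for this variant with the same proofs. At a failure of level $j$, put $\rho=\|x_{s_j}-z\|$. Lemma 4 gives $\rho\le R$ and $\|y_n-z\|\le\rho$. Since $\|y_n-x_{s_j}\|>1/j$, we have $\rho>1/(2j)$ and

$$\|x_{n+1}-z\|\le\bigl(1-\omega(1/(Rj))\bigr)\rho.$$

Thus $k$ failures after one opening force $R(1-\omega(1/(Rj)))^{k-1}>1/(2j)$, which gives the bound. By induction on $j$, every level fails finitely often.

(2) The iterates are bounded. Whenever level $j$ is opened, its marked iterate is $\Phi^{2^{j-1}}x_{s_{j-1}}$. For all large $j$ this point lies within $1/(2j)$ of a fixed point $w$. Lemma 4 with $D=C\cap B(w,1/(2j))$ shows that such a level never fails. Each of the finitely many other levels fails finitely often. □

The second statement covers the linear and polynomial rates that follow from error bounds in Hilbert spaces [23]. We now return to the split problem, for which Theorem 6 removes the projections in (2) and weakens demiclosedness to closedness.

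**Theorem 11.** *Let $A:H_1\to H_2$ be a bounded linear operator between Hilbert spaces. Let $U:H_1\to H_1$ and $V:H_2\to H_2$ be quasinonexpansive, with $I-U$ and $I-V$ closed at zero, and let $\Gamma\ne\emptyset$. Define $w_n$ and $y_n$ by the first two lines of (2), and $x_{n+1}$ by Algorithm 3. Assume that*

1. $0\le\alpha_n\le a<1$,
2. $\gamma>0$ *and* $\gamma\|A\|^2<1$.

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

*Proof.* Let $z\in\Gamma$ and $r_n=(I-V)Ax_n$. Quasinonexpansiveness of $V$ gives $2\langle Ax_n-Az,r_n\rangle\ge\|r_n\|^2$. Hence, as in [5],

$$\|y_n-z\|^2\le\|w_n-z\|^2\le\|x_n-z\|^2-\gamma(1-\gamma\|A\|^2)\|r_n\|^2.$$

By Theorem 6, $x_n$ and $y_n$ converge to the same point $x^*$. It follows that $r_n\to0$, so $Ax^*\in\operatorname{Fix}(V)$ and $w_n\to x^*$. Finally, $(1-\alpha_n)(Uw_n-w_n)=y_n-w_n\to0$, so $x^*\in\operatorname{Fix}(U)$. □

## 4. Necessity of the Assumptions

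We first show that the geometric conditions in Corollary 7 and in the first case of Corollary 9 are exact.

**Theorem 12.** *For a Banach space $X$, the following are equivalent:*

1. *$X$ is reflexive, strictly convex, and Kadec–Klee;*
2. *for every $C$, every quasinonexpansive $T:C\to C$ with $I-T$ demiclosed at zero, and every $x_1\in C$, Algorithm 3 with $y_n=Tx_n$ converges strongly to a fixed point;*
3. *for every quasinonexpansive $T:X\to X$ with $I-T$ demiclosed at zero and every $x_1\in X$, some affine sequence starting at $x_1$ has a weak cluster point in $\operatorname{Fix}(T)$.*

*Proof.* Corollary 7 shows that (1) implies (2), and (2) clearly implies (3). Suppose that (1) fails. We claim that there are a nonempty set $W$, a functional $f$ of norm one with $f=1$ on $W$, and $c>0$ such that

$$\text{for each }x\in\operatorname{aff}W\text{ there are }u,v\in W\text{ with }\|u\|,\|v\|\le\|x\|\text{ and }\|u-v\|\ge2c.\tag{6}$$

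If $X$ is not strictly convex, let $W$ consist of the endpoints of a nontrivial segment in the unit sphere, and let $f$ norm its midpoint. Then (6) holds because $\|x\|\ge f(x)=1$ on $\operatorname{aff}W$.

Now let $X$ be strictly convex. There are $f$ of norm one and a sequence $\{u_n\}$ without convergent subsequences such that $f(u_n)=1$ and $\|u_n\|\to1$. Indeed, if $X$ is not reflexive, take $f$ from Lemma 2(1) and any sequence that minimizes the norm on $\{f=1\}$. If $X$ is not Kadec–Klee, choose $v_n\rightharpoonup v$ with $\|v_n\|\to\|v\|=1$ and $\inf_n\|v_n-v\|>0$. Let $f$ norm $v$, and put $u_n=v_n/f(v_n)$ for large $n$.

Passing to a subsequence, we may assume that the $u_n$ are $2c$-separated for some $c>0$. A bounded separated sequence spans an infinite-dimensional space, so we may also assume that they are linearly independent. By strict convexity, at most one point $w$ satisfies $f(w)=\|w\|=1$. If $w$ is in the span of the $u_n$, delete one term that occurs in its expansion. Let $W$ be the set of remaining terms. Then $\|x\|>1$ for every $x\in\operatorname{aff}W$, and (6) follows from $\|u_n\|\to1$. This proves the claim.

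Put $L=\operatorname{aff}W$. For $x\in L$, use (6) to choose $Tx\in W$ with $\|Tx\|\le\|x\|$ and $\|Tx-x\|\ge c$. For $x\notin L$, put $Tx=0$. Then $T$ is quasinonexpansive and $\operatorname{Fix}(T)=\{0\}$. If $x_n-Tx_n\to0$, then eventually $x_n\notin L$, so $x_n\to0$. Hence $I-T$ is demiclosed at zero. Every affine sequence that starts in $L$ remains in $L\subset\{f=1\}$, so (3) fails. □

**Theorem 13.** *For a Banach space $X$, the following are equivalent:*

1. *$X$ is reflexive and has compact faces;*
2. *for every $C$, every continuous quasinonexpansive $T:C\to C$, and every $x_1\in C$, Algorithm 3 with $y_n=Tx_n$ converges strongly to a fixed point;*
3. *for every continuous quasinonexpansive $T:X\to X$ and every $x_1\in X$, some affine sequence starting at $x_1$ has a weak cluster point in $\operatorname{Fix}(T)$.*

*Proof.* In view of Corollary 9, it remains to show that (3) implies (1). Suppose that (1) fails. We construct a hyperplane $L=\{f=1\}$ with $\|f\|=1$ and a continuous mapping $g:L\to L$ with bounded range and no fixed points, such that $\|g(x)\|\le\|x\|$.

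If $X$ is not reflexive, take $f$ from Lemma 2(1), so that $\|x\|>1$ on $L$. Choose $u_n\in L$ with $\|u_n\|<1+1/(n+1)$. Define $\xi:(1,\infty)\to L$ by $\xi(1+1/n)=u_n$, by affine interpolation between these points, and by $\xi(t)=u_1$ for $t\ge2$. Then $\|\xi(t)\|<t$, and we may take $g(x)=\xi(\|x\|)$.

If the unit sphere contains a noncompact closed convex set $D$, separating $D$ from the open unit ball gives $f$ of norm one with $f=1$ on $D$. By Lemma 2(2) and (3), we may take for $g$ a retraction of $L$ onto $D$ followed by a continuous self-mapping of $D$ without fixed points.

In both cases put

$$Tx=f(x)\,g\bigl(x/f(x)\bigr)\quad\text{if }f(x)\ne0,\qquad Tx=0\quad\text{if }f(x)=0.$$

Since $g$ has bounded range, $T$ is continuous. Moreover, $\|Tx\|\le\|x\|$, $\operatorname{Fix}(T)=\{0\}$, and $T(L)\subset L$. Affine sequences that start in $L$ remain there, so (3) fails. □

Next we show that the weights must depend on the observed values. A *Mann process with prescribed weights* is given by numbers $a_{nk}\ge0$, $0\le k<n$, with $\sum_ka_{nk}=1$. From a starting point $y_0$ it generates

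$$x_n=\sum_{k=0}^{n-1}a_{nk}y_k,\qquad y_n=Tx_n\qquad(n\ge1).\tag{7}$$

This includes the Krasnoselskii–Mann iteration and Halpern's iteration anchored at $y_0$, with any prescribed parameters in $[0,1]$.

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and write $x^{(m)}$ for the coordinates of $x$. For $\varepsilon>0$, let $X_\varepsilon$ be $\ell^2$ with the norm

$$\|x\|=\|x\|_2+\varepsilon|x^{(0)}|.$$

This space is uniformly convex. Indeed, if $\|u_n\|=\|v_n\|=1$ and $\|u_n+v_n\|\to2$, then $\|u_n\|_2+\|v_n\|_2-\|u_n+v_n\|_2\to0$. So the Euclidean angle between $u_n$ and $v_n$ tends to zero, and $u_n-v_n\to0$.

**Theorem 14.** *Let $\varepsilon>0$. For every Mann process with prescribed weights, there are a nonexpansive mapping $T:X_\varepsilon\to X_\varepsilon$ with a fixed point and a starting point for which (7) does not converge strongly to a fixed point.*

It is known that anchored approximations can oscillate in nonsmooth spaces (compare [24]) and that unanchored ones can escape along a spiral [1, 25]. The proof shows that no choice of weights avoids both defects. The cones used below follow Hundal's spiral [25].

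*Proof.* Suppose that the process always converges strongly to a fixed point. For $n>N\ge0$, substituting $y_l=x_l+(y_l-x_l)$ for $l>N$ in (7) and using induction gives

$$x_n=\sum_{k=0}^Nb^N_{nk}y_k+\sum_{N<k<n}g_{nk}(y_k-x_k),\tag{8}$$

where

$$b^N_{nk}=a_{nk}+\sum_{N<l<n}a_{nl}b^N_{lk},\qquad g_{nk}=a_{nk}+\sum_{k<l<n}a_{nl}g_{lk}.$$

These coefficients are nonnegative and independent of $T$, and $\sum_{k\le N}b^N_{nk}=1$.

*Step 1.* We prove that

$$\lim_{N\to\infty}\ \sup_{n>N}\ \sum_{k=0}^Mb^N_{nk}=0\quad\text{for every }M.\tag{9}$$

For a measurable set $E\subset[0,1]$, let $\psi(t)$ be the measure of $E\cap(-\infty,t]$, and put

$$Sx=\tfrac12x^{(0)}e_0+\bigl(x^{(1)}+\varepsilon\psi(\tfrac12x^{(0)})\bigr)e_1.$$

Since $\psi$ is 1-Lipschitz, for $d=x-x'$ we have

$$\|Sx-Sx'\|\le\|d\|_2+\tfrac\varepsilon2|d^{(0)}|+\tfrac\varepsilon2|d^{(0)}|=\|d\|.$$

Thus $S$ is nonexpansive, and $\operatorname{Fix}(S)=\mathbb Re_1$.

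Run (7) for $S$ from $y_0=e_0$, and let $t_k=y_k^{(0)}$. The numbers $t_k\in(0,1]$ do not depend on $E$. We have $x_k^{(0)}=2t_k$ for $k\ge1$, so our assumption gives $t_k\to0$. By (8) with $N=0$,

$$x_n^{(1)}=\varepsilon\sum_{0<k<n}g_{nk}\psi(t_k)=\varepsilon\int_Ef_n,\qquad\text{where }f_n=\sum_{0<k<n}g_{nk}\mathbf 1_{[0,t_k]}.$$

These numbers converge for every $E$. Put $\tau_N=\sup_{k>N}t_k$. The zeroth coordinate of (8) gives, for $n>N$,

$$\sum_{k=0}^Nb^N_{nk}t_k=2t_n+\sum_{N<k<n}g_{nk}t_k\le2\tau_N+\int_0^{\tau_N}f_n.$$

By Lemma 2(4), the right side tends to zero as $N\to\infty$, uniformly in $n$. Since $\min_{k\le M}t_k>0$, this proves (9).

*Step 2.* We construct a sequence of cones in the hyperplane $H=\{x^{(0)}=0\}$. This is a Hilbert space, and the coordinate projection onto it has norm one. Hence our assumption applies to nonexpansive self-mappings of $H$ with a fixed point.

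For $m\ge1$ and $0\le\tau\le\pi/2$, let $G(m,\tau)$ consist of the points of $H$ with nonnegative coordinates such that

$$x^{(l)}=0\quad(l<m),\qquad x^{(m+1)}\cos\tau\ge x^{(m)}\sin\tau.$$

These closed convex cones decrease as $\tau$ increases, and $G(m,\pi/2)=G(m+1,0)$. List the cones $G(m,\pi l/2^{m+1})$, $0\le l<2^m$, in lexicographic order as $G_0\supset G_1\supset\cdots$. Their intersection is $\{0\}$.

Put $\theta_i=\pi/2^{m+1}$ when $G_i$ belongs to block $m$. Then $\theta_i\le\pi/4$ and $\sum_i\theta_i^2<\infty$, so $c=\prod_i\cos\theta_i>0$. Each point of $G_i$ can be moved into $G_{i+1}$ by a rotation through an angle at most $\theta_i$ in the coordinates $m$ and $m+1$. Hence

$$\text{for each }z\in G_i\text{ there is a unit vector }v\in G_{i+1}\text{ with }\langle z,v\rangle\ge\|z\|\cos\theta_i.\tag{10}$$

Let $P_i$ be the metric projection of $H$ onto $G_i$. For numbers $0<\lambda_i\le1/2$ with $\lambda_{i+1}\le\lambda_i/2$, to be chosen below, put

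$$T_0=P_0,\qquad T_{i+1}=(1-\lambda_i)T_i+\lambda_iP_{i+1},\qquad T_\infty=\lim_iT_i.$$

Each $T_i$ is a convex combination of $P_0,\dots,P_i$ with positive weights, and $T_\infty$ is such a combination of all the $P_i$. These mappings are nonexpansive. Since $\|P_lx\|<\|x\|$ for $x\notin G_l$, we have $\operatorname{Fix}(T_i)=G_i$ and $\operatorname{Fix}(T_\infty)=\{0\}$.

Let $x_n^i,y_n^i$ be the process (7) for $T_i$, started at $e_1$. It stays in the unit ball, on which $\|T_lx-T_ix\|\le4\lambda_i$ for $i<l\le\infty$. Induction on $k$ gives

$$\|y_k^l-y_k^i\|\le4k\lambda_i\qquad(i<l\le\infty).\tag{11}$$

*Step 3.* We choose the $\lambda_i$. Put $\eta_i=2^{-i-4}c$. Once $T_i$ is defined, our assumption gives $x_n^i,y_n^i\to z_i$ for some $z_i\in G_i$, and $z_0=e_1$. Choose $M_i$ with $\|y_k^i-z_i\|\le\eta_i$ for all $k>M_i$. By (9), choose $N_i>\max\{M_i,i\}$ such that

$$\sum_{k\le M_i}b^{N_i}_{nk}\le\eta_i\quad\text{for all }n>N_i.$$

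Then choose an admissible $\lambda_i$ with $4N_i\lambda_i\le\eta_i$. Splitting the following sum at $M_i$ and using (11), we obtain

$$\Bigl\|\sum_{k\le N_i}b^{N_i}_{nk}y_k^{i+1}-z_i\Bigr\|\le4\eta_i\qquad(n>N_i).$$

Let $v\in G_{i+1}$ be a unit vector. For $l\le i+1$, the vector $x-P_lx$ lies in the polar cone of $G_l$, so $\langle T_{i+1}x-x,v\rangle\ge0$ for all $x\in H$. Thus (8) gives $\langle x_n^{i+1},v\rangle\ge\langle z_i,v\rangle-4\eta_i$ for $n>N_i$. Letting $n\to\infty$ and using (10), we get

$$\|z_{i+1}\|\ge\|z_i\|\cos\theta_i-4\eta_i.$$

It follows that $\|z_i\|\ge c-4\sum_l\eta_l=c/2$ for all $i$. By (11),

$$\|y^\infty_{N_i}\|\ge\|z_i\|-2\eta_i\ge c/4.$$

Since $N_i\to\infty$, the process for $T_\infty$ does not converge strongly to its only fixed point $0$. This is a contradiction. □

Finally, some assumption on the space is needed even if arbitrary queries are allowed. A *deterministic algorithm* on $C$ chooses, at round $n$, a query $q_n\in C$ and an output $v_n\in X$ as arbitrary functions of $Tq_1,\dots,Tq_{n-1}$.

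**Theorem 15.** *For each of the following classes, no deterministic algorithm has outputs that converge weakly to a fixed point of every mapping in the class:*

1. *the nonexpansive self-mappings of $C=\{x\in c_0:0\le x^{(k)}\le1\text{ for all }k\}$ that have a fixed point;*
2. *the continuous quasinonexpansive self-mappings $T$ of $\ell^2\oplus_\infty\ell^2$ with $I-T$ demiclosed at zero.*

*Proof.* In each case we build a mapping with two *sides*, numbered $0$ and $1$. At round $n$ we *advance* one side, without changing the values at $q_1,\dots,q_n$, and answer the query with the current mapping. We also specify a continuous linear functional $f$. The construction will have two properties:

- The limit mapping belongs to the class and agrees with all answers.
- If only side $i$ is advanced infinitely often, then $|f(z)-i|\le1/8$ for every fixed point $z$.

Given this, advance side $0$ until $f(v_n)<1/3$, then side $1$ until $f(v_n)>2/3$, and continue to alternate. If every phase ends, then $f(v_n)$ diverges. If a phase lasts forever, then $f(v_n)$ cannot converge to the value of $f$ at a fixed point. In both cases the algorithm fails.

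(1) Relabel the coordinates so that a point of $C$ is a triple $(t,u^0,u^1)$, where $t\in[0,1]$ and $u^0,u^1$ are null sequences in $[0,1]$. Let $f(t,u^0,u^1)=t$. For numbers $\theta^i_k\in(0,1]$, define $T(t,u^0,u^1)=(t,w^0,w^1)$ by

$$w^0_1=1-t,\qquad w^1_1=t,\qquad w^i_{k+1}=\min\{u^i_k,\theta^i_k\}.$$

This is a nonexpansive self-mapping of $C$. The fixed-point equations are

$$u^0_1=1-t,\qquad u_1^1=t,\qquad u^i_{k+1}=\min\{u^i_1,\theta^i_1,\dots,\theta^i_k\}.$$

The resulting sequence $u^i$ is null exactly when $u^i_1=0$ or $\inf_k\theta^i_k=0$.

Start with all $\theta^i_k=1$. To advance side $i$ at round $n$, choose an unused index $k$ such that the coordinate $u^i_k$ of each of $q_1,\dots,q_n$ is at most $1/n$, and set $\theta^i_k=1/n$. This preserves the values at these queries. In the limit, $\inf_k\theta^i_k=0$ exactly when side $i$ is advanced infinitely often. At least one side $i$ is, and then $t=i$ gives a fixed point. If it is the only such side, every fixed point has $t=i$.

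(2) By Lemma 2(3), there is a continuous mapping $\rho$ of $\ell^2$ into its unit sphere with $\rho(w)=w/\|w\|$ for $\|w\|\ge1$. Put $g(w)=-\rho(2w)$. Considering the cases $\|w\|\le1/2$ and $\|w\|\ge1/2$ shows that $\|g(w)-w\|\ge\frac12\max\{1,\|w\|\}$.

For a 1-Lipschitz function $\sigma:\ell^2\to[0,\infty)$, define

$$T(u,w)=\bigl(u,\ \sigma(u)\,g(w/\sigma(u))\bigr),$$

with second component $0$ when $\sigma(u)=0$. Then $T$ is continuous, and

$$\|T(u,w)-(u,w)\|\ge\tfrac12\max\{\sigma(u),\|w\|\}.\tag{12}$$

Thus $\operatorname{Fix}(T)=Z\times\{0\}$, where $Z=\sigma^{-1}(0)$. For $z\in Z$ we have $\sigma(u)\le\|u-z\|$, so $\|T(u,w)-(z,0)\|=\|u-z\|$. Hence $T$ is quasinonexpansive whenever $Z\ne\emptyset$.

Put $r_k=8^{-k-1}$, $c^0_0=0$, $c^1_0=e_0$, and $f(u,w)=\langle u,e_0\rangle$. Start with $\sigma\equiv r_0/7$. To advance side $i$ for the $k$th time, consider the balls

$$B(c^i_{k-1}+4r_ke_m,\,2r_k),\qquad m\ge0.$$

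They are pairwise disjoint and lie in $B(c^i_{k-1},r_{k-1})$. Choose one that misses the first components of all queries so far, call its center $c^i_k$, and subtract from $\sigma$ the function

$$u\mapsto\min\bigl\{r_k,\ \max\{0,\,2r_k-\|u-c^i_k\|\}\bigr\}.$$

This preserves the values at those queries. By induction, $\sigma$ was equal to $r_{k-1}/7$ on $B(c^i_{k-1},r_{k-1})$. It therefore remains positive and 1-Lipschitz, and it now equals $r_k/7$ on $B(c^i_k,r_k)$.

The functions $\sigma$ converge uniformly. The zero set $Z$ of the limit consists of the points $\lim_kc^i_k\in B(c^i_0,1/8)$ for those sides $i$ that are advanced infinitely often. Moreover, $\sigma\ge r_k/7$ outside those of the two balls $B(c^i_k,r_k)$ that are defined. Thus $\sigma(u_n)\to0$ implies $\operatorname{dist}(u_n,Z)\to0$. Since $Z$ is finite and nonempty, (12) shows that $I-T$ is demiclosed at zero. Both required properties follow. □

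**Remark 16.** Unlike (2), Algorithm 3 does not in general select the solution nearest to the starting point. We claim no rate of convergence for it beyond what Proposition 10 gives, and in its general form it stores all the points $y_k$. Theorems 12 and 13 are exact for affine sequences. For unrestricted algorithms we have only the examples of Theorem 15, and the corresponding classification of spaces is left open.
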